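# Bandits with Replenishable Knapsacks: the Price of Losing Track of the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** For adversarial bandits with replenishable knapsacks, Bernasconi, Castiglioni, Celli and Fusco guarantee a fraction $\alpha=(\rho+\beta)/(1+\beta)$ of the reward of the best unconstrained arm. That baseline ignores the budget. One may hope to do better against the best *refill policy*, which plays one fixed arm when the budget allows it and replenishes otherwise. Indeed, with no initial budget and full feedback, this baseline admits $O(\sqrt T)$ regret. We prove that under bandit feedback $\alpha$ cannot be improved: for all $\rho,\beta\in[0,1)$, with one resource and $K$ arms, the competitive ratio against refill policies is at most $\alpha+1/K$. The costs in our instances have $(1+o(1))\log_2T$ bits, and this is sharp: with no initial budget and $(1-\varepsilon)\log_2T$ bits, sublinear regret is attainable. Even with a constant number of bits, the regret is $\Omega(T/\log^{3/2}T)$.

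## 1 Introduction

We consider a learner who collects rewards over $T$ rounds by spending a single resource. It starts with a budget $B=\rho T$. In each round it either pulls one of $K$ arms, which consumes some budget, or plays a void action, which earns nothing and restores at least $\beta$ units. It observes only the outcome of its own action.

This is the simplest case of *Bandits with Replenishable Knapsacks* (BwRK), which Kumar and Kleinberg [15] introduced as an extension of Bandits with Knapsacks [2]. For adversarial inputs, Bernasconi et al. [4] obtain the competitive ratio
$$\alpha=\frac{\rho+\beta}{1+\beta}$$
against the best fixed arm. Chiefari et al. [6] recently obtained the same ratio against the best sequence of actions, when inputs are seen before acting. Both baselines are exempt from the budget. Against them $\alpha$ is tight for a trivial reason: if every arm always costs 1 and pays 1, even an offline algorithm can play only about $\alpha T$ times. This says nothing about the cost of learning.

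Without replenishment, the usual feasible baseline follows a fixed strategy until the budget runs out [12]. With replenishment, the strategy can resume afterwards. The template of [4] does exactly this: it plays the void action whenever the budget is below 1, and otherwise obeys a primal algorithm. Replacing the primal algorithm by a fixed arm gives a *refill policy*. We ask whether $\alpha$ can be improved against the best of these $K$ policies.

The known lower bounds on competitive ratios [3, 10, 12, 14] let the baseline hold a large budget and force the learner to guess when or where to spend it. When $B=0$, a refill policy never holds two units, so this dilemma disappears.

**Contributions.** Our main result is that $\alpha$ is nevertheless optimal, up to an additive $1/K$, for all $\rho,\beta\in[0,1)$ (Section 4.1). The obstacle is that a learner who deviates from a policy no longer knows that policy's budget. We also determine how many bits the costs need for this obstacle to appear. For $B=0$ and fixed $\beta\in(0,1)$ and $K\ge2$, the picture is as follows.

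| Feedback | Bits per cost | Best guarantee against refill policies |
|---|---|---|
| full | any | regret $O(\sqrt T)$ (Proposition 1) |
| bandit | a large enough constant | regret $\Omega(T/\log^{3/2}T)$ (Theorem 7) |
| bandit | at most $(1-\varepsilon)\log_2T$ | regret $o(T)$ (Theorem 8) |
| bandit | at least $(1+\varepsilon)\log_2T$ | ratio between $\alpha$ and $\alpha+1/K$ ([4], Theorem 5) |

The closest work is that of Feige, Koren and Tennenholtz [9], who identified the difficulty of tracking a policy's state under bandit feedback. Against $K$ policies with $S$ states they prove regret $O(\sqrt{KS}\,T\log\log T/\log^{1/4}T)$. They also prove an $\Omega(T/\log^{3/2}T)$ lower bound for specially designed automata. We cannot design our policies: the state is one number, which is only compared with 1 and translated. We show that the adversary can still program this number (Section 3). Theorem 7 uses this to carry their multiscale construction over to BwRK. Theorem 5 needs a different construction. Theorem 8 covers far more states than their upper bound, which is sublinear only for $S=o(\sqrt{\log T})$.

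## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and $\langle S\rangle=\{0,\dots,S-1\}$.

### 2.1 Basic set-up

An oblivious adversary fixes rewards $f_t(x)\in[0,1]$ and costs $c_t(x)\in[0,1]$ for every arm $x\in[K]$. The void action $\varnothing$ has $f_t(\varnothing)=0$ and $c_t(\varnothing)=-b_t$, where $b_t\in[\beta,1]$. The budget starts at the integer $B_1=B=\rho T$ and evolves as $B_{t+1}=B_t-c_t(x_t)$.

After playing $x_t$, the learner observes $f_t(x_t)$ and $c_t(x_t)$. Its total reward is $\mathrm{ALG}$. Our algorithms pull an arm only when $B_t\ge1$. Our lower bounds require only that $B_{T+1}\ge0$.

An instance has *$d$-bit costs* if all costs, including the $b_t$, are multiples of $1/n$, where $n=2^d$.

### 2.2 Refill baseline

The refill policy $\pi_x$ starts with budget $B$. It plays $x$ when its own budget is at least 1, and $\varnothing$ otherwise. Let $\mathrm{OPT}^{\mathrm{rf}}$ be the largest total reward among $\pi_1,\dots,\pi_K$. An algorithm has *competitive ratio* $r$ if $\mathbb E[\mathrm{ALG}]\ge r\,\mathrm{OPT}^{\mathrm{rf}}-o(T)$ uniformly over instances.

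For fixed $\rho+\beta>0$, Bernasconi et al. [4, Section 6.1] guarantee, with high probability,
$$\mathrm{ALG}\ge\alpha\max_x\sum_tf_t(x)-\tilde O(\sqrt{KT}).$$
The maximum is at least $\mathrm{OPT}^{\mathrm{rf}}$, so ratio $\alpha$ is attainable. Following a random refill policy attains ratio $1/K$. With full feedback one can do much better. (All proofs are in the appendix.)

**Proposition 1.** *Let $B=0$ and $\beta>0$. If $f_t$ and $c_t$ are revealed in full after each round, some algorithm has $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}^{\mathrm{rf}}-O(\sqrt{T\log K}/\beta)$.*

## 3 Programming the budget

Fix $\beta<1$ and a power of two $k\ge\max\{8,4/(1-\beta)\}$. Let $n=k\Lambda$, where $\Lambda$ is a power of two chosen later. Write the budget of a refill policy as $1+v/n$, and call the integer $v$ its *register*. The policy pulls its arm exactly when $v\ge0$.

For integers $|p|,|q|\le2\Lambda$, the instruction $\mathrm{Step}(p,q)$ consists of two rounds:

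| | cost of the arm | replenishment $b_t$ |
|---|---|---|
| first round | $1-(2\Lambda+p)/n$ | $1-(2\Lambda-q)/n$ |
| second round | $1-2\Lambda/n$ | $1-2\Lambda/n$ |

All four entries lie in $[1-4/k,1]\subseteq[\beta,1]$. For integers $|\theta|,|p|,|q|\le\Lambda$, the instruction $\mathrm{Branch}(\theta;p,q)$ is $\mathrm{Step}(-\theta,-\theta)$ followed by $\mathrm{Step}(p+\theta,q+\theta)$.

**Lemma 2.** *$\mathrm{Step}(p,q)$ adds $p$ to the register if $v\ge0$ and adds $q$ otherwise, provided the result has absolute value below $n-2\Lambda$. Hence $\mathrm{Branch}(\theta;p,q)$ adds $p$ if $v\ge\theta$ and adds $q$ otherwise, provided $v$ and the result have absolute value at most $n-4\Lambda$.*

Only the third round of a Branch depends on $p$ and $q$. We call it the *secret round*. In it, a learner who pulls an arm sees $p$, and a learner who plays $\varnothing$ sees $q$. No learner sees both.

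The next two instructions change the leading digit of the register and preserve the lower digits.

**Lemma 3 (Rewrite).** *Let $g:\langle S\rangle\to\langle S'\rangle$, and let $U$ be a positive integer with $(S+S')U\le\Lambda$. Some sequence of $S+1$ Branches maps $zU+y$ to $g(z)U+y$ for all $z\in\langle S\rangle$ and $y\in\langle U\rangle$.*

**Lemma 4 (Stretch).** *Let $5\le a\le k$ and $kR\le\Lambda$. Some sequence of at most $a+k$ Branches takes the register $\varphi R+u$ to the budget $(\varphi+4)/k+u/n$, for all $\varphi\in\langle a+k-8\rangle$ and $u\in\langle R\rangle$. Another sequence of the same length undoes it.*

## 4 Lower bounds

### 4.1 The ratio $\alpha$ is optimal

Suppose arms cost 1 and the replenishment is a constant close to $\beta$. A refill policy then plays periodically, with a phase set by its budget. We place rare rewards on the rounds in which one such policy plays. A learner who does not know the phase can afford about an $\alpha$ fraction of the rounds, and so collects about an $\alpha$ fraction of the rewards.

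The difficulty is to keep the phase hidden. It must be redrawn regularly, and a learner who once knows the exact budget can follow the policy forever. We therefore store a password in the low digits of the register. The adversary reads it from the top, erasing the digits above the one being read. Most epochs read only the first few digits, and deep digits are read rarely. A single wrong guess by the learner randomizes all of them.

**Theorem 5.** *Fix $\rho,\beta\in[0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $T$, every $K\ge2$ and every algorithm, some instance satisfies*
$$\mathbb E[\mathrm{ALG}]\le\Big(\alpha+\frac1K+\varepsilon\Big)\mathrm{OPT}^{\mathrm{rf}}-cT.$$
*The instance has rewards in $\{0,1\}$ and $d$-bit costs, where $d=\log_2T+O(\sqrt{\log T}\log\log T)$.*

We describe a distribution over instances.

**Parameters.** The integers $k,W_0,\ell$ and the probability $\zeta$ are constants, chosen in this order at the end of the proof. Put
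$$a=\max\{5,\lceil\beta k\rceil\},\qquad N=a+k,\qquad N'=N-8,\qquad\mu=\zeta a/N.$$
Let $A_i=2^{i(i-1)/2}$, and let $D$ be the least integer with $A_{D+1}>T$. The *depth* of $e\in[T]$ is the largest $i$ such that $A_i$ divides $e$. It lies in $[D]$. Define
$$W_i=W_0+i+2\lceil\log_2i\rceil\ \ (i\ge1),\qquad R_i=2^{W_{i+1}+\dots+W_D},\qquad R=R_0.$$
*Digit $i$* of $u\in\langle R\rangle$ is $\lfloor u/R_i\rfloor\bmod2^{W_i}$, so digit 1 is the most significant. Finally, let $H=N'W_D(W_D+1)R$, and let $\Lambda$ be the least power of two that is at least $2^{W_D+2}H$.

Draw $x^*\in[K]$ uniformly. Unless stated otherwise, rewards are zero, all arms have the same cost, and random draws are independent.

**Opening.** In each of the first $B$ rounds, arms cost 1, $b_t=a/k$, and all arms receive the same Bernoulli$(\mu)$ reward. Every refill policy spends its whole budget. One further round with $b_t=1$ and cost 1 sets every register to 0.

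Next comes the *load*, which is $\mathrm{Step}(p^x,0)$ with a separate uniform $p^x\in\langle R\rangle$ for each arm $x$. The register of $\pi_{x^*}$ is now the password $u_0=p^{x^*}$.

**Epochs.** Epoch $e=1,2,\dots$ starts with register $u_{e-1}\in\langle R\rangle$. Let $i$ be the depth of $e$ and let $W=W_i$. Let $s_e$ be digit $i$ of $u_{e-1}$, with bits $s_{e,0},\dots,s_{e,W-1}$, and let $y=u_{e-1}\bmod R_i$.

1. Erase digits $1,\dots,i-1$ in order, using one Rewrite each. With one more Rewrite, turn $s_eR_i+y$ into $s_eH+y$.
2. For each $l\in\langle W\rangle$ and $b\in\{0,1\}$, draw $(\varphi_{l,b},u_{l,b})$ uniformly from $\langle N'\rangle\times\langle R\rangle$. Form the *key* $\kappa_{l,b}=\varphi_{l,b}(W+1)R+u_{l,b}$. For $l=W-1,\dots,0$, run $\mathrm{Branch}(2^lH;\ \kappa_{l,1}-2^lH,\ \kappa_{l,0})$.
3. Rewrite with $U=R$, $S=N'W(W+1)$ and $g(z)=\lfloor z/(W+1)\rfloor\bmod N'$.
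4. Stretch. Then run a *selling period* of $\ell N$ rounds, with cost 1 and $b_t=a/k$. Each of these rounds has a Bernoulli$(\zeta)$ coin. Set $f_t(x^*)=1$ if the coin is 1 and $\pi_{x^*}$ pulls its arm at $t$. Finally, undo the Stretch.

The sum of $y$ and any $W$ keys is below $N'W(W+1)R\le H$. Hence Branch $l$ tests and removes the bit $s_{e,l}$, and adds the corresponding key. After step 3 the register is $\varphi_eR+u_e$, where
$$\varphi_e=\sum_l\varphi_{l,s_{e,l}}\bmod N',\qquad u_e=\Big(y+\sum_lu_{l,s_{e,l}}\Big)\bmod R.\tag{1}$$

During the selling period, the policy's budget is $j/k+u_e/n$ with $j\in\langle N\rangle$. Initially $j=\varphi_e+4$, and each round replaces $j$ by $j+a\bmod N$. The policy pulls its arm when $j\ge k$, so its actions depend only on the *phase* $\varphi_e$. After $\ell N$ rounds its budget returns to the starting value, which forces exactly $\ell a$ pulls. At the end of the epoch, one last Rewrite erases $\varphi_e$ and leaves $u_e$.

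We run as many complete epochs as fit. The remaining rounds have cost 1 and $b_t=1$.

The learner's actions in the secret rounds of step 2 spell a word $\hat s_e\in\{0,1\}^W$, with 1 for an arm and 0 for $\varnothing$. We say that it *misses* epoch $e$ if $\hat s_e\ne s_e$. It misses epoch 0 if it does not pull $x^*$ in the first round of the load. The proof rests on the following estimate.

**Lemma 6.** *For every algorithm and every epoch $e\ge1$, the probability of not missing epoch $e$ is at most $1/K+2^{2-W_0}$.*

**Remark.** In these instances $\pi_{x^*}$ collects every available reward. Thus $\mathrm{OPT}^{\mathrm{rf}}$ equals both the baseline of [4] and the dynamic baseline $\sum_t\max_xf_t(x)$. When $B=0$ and $\beta>0$, Proposition 1 shows that the entire loss is caused by bandit feedback.

### 4.2 A constant number of bits

A short password can be guessed. We can still make it very hard for the learner to tell whether its guess is right.

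**Theorem 7.** *Let $B=0$, $K=2$ and $\beta\in[0,1)$. There is a constant $d$ such that every algorithm has*
$$\mathrm{OPT}^{\mathrm{rf}}-\mathbb E[\mathrm{ALG}]=\Omega(T/\log^{3/2}T)$$
*on some instance with $d$-bit costs. For $\beta\le1/2$ one can take $d=24$.*

The register holds one of four states. Each epoch permutes the states so that the learner can track only one of them. For this we use the oblivious-transfer construction of Naor and Pinkas [16], with one-time pads. The small advantage of the true state is hidden under multiscale noise, as in [7, 9]. We use the Laplace tree noise of [5, 8].

## 5 Learning below the threshold

We now show that the leading term $\log_2T$ in Theorem 5 cannot be lowered.

**Theorem 8.** *Let $B=0$ and fix $\beta,\varepsilon,\delta\in(0,1]$. For all large $T$, and all $K,d$ with $K2^d\le T^{1-\varepsilon}$, some algorithm has $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}^{\mathrm{rf}}-7\delta T$ on every instance with $d$-bit costs.*

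A *guess* is a uniformly random pair $(x,s)$ with $x\in[K]$ and $s\in\{0,1/n,\dots,2-1/n\}$. To *follow* it is to run $\pi_x$ from the virtual budget $s$, updating $s$ with the observed costs. The guess is *correct* if $\pi_x$ is a fixed optimal refill policy and $s$ is its current budget. A fresh guess is correct with probability $1/(2nK)$, and a correct guess stays correct while it is followed.

The algorithm keeps a guess for as long as it earns above a threshold. If guesses tend to survive, the learner earns that threshold. If they tend to be dropped, the learner tries many of them, and its chance of being correct grows. Applying this at many time scales shows that large regret would push that chance above 1. As in the local repetition lemma of [9], we use the fact that a bounded sequence varies little at most scales.

**Blocks.** Set
$$L=\big\lceil(44/(\varepsilon\delta^2))^2\big\rceil,\qquad\eta=1/\lceil L/\delta\rceil,\qquad\ell_0=\lceil2/(\beta\delta)\rceil,\qquad\Theta=\{0,\eta,2\eta,\dots,1\}.$$
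With $m$ actions, $G$ rounds and rewards in $[0,1]$, Exp3 has expected regret $O(\sqrt{Gm\log m})$ [1]. Fix a constant $G$ for which this regret is at most $\eta G$ when $m=|\Theta|+1$.

A level-0 block consists of $\ell_0$ rounds. A block of level $j+1$ consists of $G$ consecutive *groups*, each made of $M$ consecutive level-$j$ blocks. These $GM$ blocks are its *children*. Here $M$ is the largest integer with $\ell_0(GM)^L\le T-\lceil\delta T\rceil$.

**Procedures.** On a level-0 block, both Earn and Find make a fresh guess and follow it. At higher levels we use the following definitions.

- **Scan$(\theta)$** runs on a group and starts *free*. On a child where it is free, it runs Earn with probability $1-\eta$. Otherwise it runs Find and then *holds*, that is, keeps following the resulting guess on the next children. After each held child it computes the average reward per round since holding began. It becomes free again if this average is below $\theta$.
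- **Earn** runs Exp3 over the $G$ groups, scoring each group by its average reward per round. The actions are Scan$(\theta)$ for $\theta\in\Theta$, and running Earn on every child of the group.
- **Find** flips a fair coin. On heads it runs Find on a uniformly random child. On tails it runs Scan$(\theta)$ on a uniformly random group, with $\theta$ uniform in $\Theta$. It plays $\varnothing$ before this, and afterwards follows its last guess until the block ends.

The algorithm plays $\varnothing$ for $\lceil\delta T\rceil$ rounds, runs Earn on one level-$L$ block, and then plays $\varnothing$ until the end.

## 6 Discussion

**Consequences for the primal-dual template.** No algorithm can guarantee a ratio above $\alpha$ for every number of arms, even against the template's own behaviour with the best arm plugged in. For $B=0$, restricting the precision of the costs does allow ratio 1. However, Theorem 7 rules out pairing that ratio with an additive term $O(T^{1-c})$ for any $c>0$, already at constant precision.

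**Open questions.** For fixed $K$, we locate the optimal ratio only within $[\max\{\alpha,1/K\},\ \alpha+1/K]$. Below the threshold we do not determine the exact regret rate. Our results are asymptotic, and we have not optimized the constants. Both lower bounds use variation in $b_t$, so they do not cover a known constant replenishment.

## A Proofs omitted from Sections 2 and 3

**Proof of Proposition 1.** With full feedback the learner can compute the budget and reward of every refill policy, and treat the policies as experts. Against an oblivious adversary, there are experts algorithms whose expected regret and expected number of switches are both $O(\sqrt{T\log K})$ [11, 13].

After each switch, play $\varnothing$ for $\lceil2/\beta\rceil$ rounds while continuing to update the experts algorithm, and then copy the selected policy. Every refill policy has budget below 2. So the learner's budget is then at least that of the copied policy, and it stays so until the next switch. Each switch loses at most $\lceil2/\beta\rceil$ reward. ∎

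**Proof of Lemma 2.** If $v\ge0$, the policy pulls its arm and is left with $(v+p+2\Lambda)/n<1$. It then replenishes to $1+(v+p)/n$. If $v<0$, it replenishes to $2+(v+q-2\Lambda)/n\ge1$. It then pulls its arm and is left with $1+(v+q)/n$.

In a Branch, the intermediate register is $v-\theta$, and $|v-\theta|\le n-3\Lambda$. So the first claim applies to both Steps. ∎

**Proof of Lemma 3.** For $z=S-1,\dots,0$, run $\mathrm{Branch}(zU;\ (g(z)-S'-z)U,\ 0)$. A register $zU+y$ is unchanged until Branch $z$, which sends it to $(g(z)-S')U+y<0$. Later Branches leave it there. Finish with $\mathrm{Branch}(0;S'U,S'U)$. All registers and arguments lie in $[-\Lambda,\Lambda]$. ∎

**Proof of Lemma 4.** Use one Branch to subtract $(k-4)R$ unconditionally. The register becomes $\psi R+u$, where $\psi=\varphi-k+4\in\{4-k,\dots,a-5\}$. Then:

- for $j=a-5$ down to $1$, run $\mathrm{Branch}(jR;\Lambda-R,0)$;
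- for $j=5-k$ up to $0$, run $\mathrm{Branch}(jR;0,R-\Lambda)$.

If $\psi\ge0$, this adds $\Lambda-R$ exactly $\psi$ times. If $\psi<0$, it subtracts $\Lambda-R$ exactly $-\psi$ times. The result is $\psi\Lambda+u$, which is the register of the stated budget. All registers have absolute value at most $n-4\Lambda$.

No conditional Branch moves a register across its threshold. Reversing the order of the Branches and the signs of their increments therefore undoes the sequence. ∎

## B Proofs omitted from Section 4.1

The instance is drawn independently of the algorithm's randomness, so we may assume the algorithm is deterministic. Let $V_e$ consist of $x^*$ and the learner's observations up to the end of step 3 of epoch $e$. For $e=0$, take the observations up to the end of the load.

### Proof of Lemma 6

**Part 1: a miss hides the register.** We claim that, for $e\ge1$,
$$\text{given }V_e\text{ and a miss at }e,\quad(\varphi_e,u_e)\text{ is uniform on }\langle N'\rangle\times\langle R\rangle.\tag{2}$$
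Condition on $V_e$ and on all random draws made before epoch $e$. This fixes $s_e$, $\hat s_e$ and $y$. The keys $\kappa_{l,1-\hat s_{e,l}}$ have not affected any observation, so they are still independent and uniform. On a miss, at least one of them appears in (1). This proves (2).

Likewise, $u_0$ is uniform given $V_0$ and a miss at 0. Nothing before the load depends on $x^*$, so epoch 0 is missed with probability at least $1-1/K$.

**Part 2: runs without a miss.** Fix $0\le e'<e$. Call an epoch in $(e',e]$ a *record* if its depth exceeds that of every earlier epoch in $(e',e]$. Let $I$ be the set of depths of the records. It is nonempty, since $e'+1$ is a record. We claim that
$$\Pr[\text{miss at }e',\text{ no miss in }(e',e]]\le\prod_{i\in I}2^{-W_i}.\tag{3}$$

Condition on $V_{e'}$, on a miss at $e'$, on $\varphi_{e'}$ (if $e'\ge1$), and on all subsequent coins and keys. By Part 1, $u_{e'}$ is still uniform.

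Simulate the rest of the game under the rule that the sums in (1) use the keys the learner sees. Rewards depend on the register only through the phases. So this simulation does not involve $u_{e'}$, and it produces fixed words $\hat s_j$ and fixed sums of keys. As long as there is no miss, the real game agrees with the simulation.

Suppose there is no miss in $(e',e]$, and let $j$ be a record of depth $i$. The epochs strictly between $e'$ and $j$ have depth at most $i-1$. Modulo $R_{i-1}$, each of them only adds a fixed sum of keys to the password. Hence
$$u_{j-1}\equiv u_{e'}+\xi_j\pmod{R_{i-1}}$$
for a fixed integer $\xi_j$. Not missing $j$ requires digit $i$ of $(u_{e'}+\xi_j)\bmod R$ to equal the fixed word $\hat s_j$.

This condition involves only digits $i,\dots,D$ of $u_{e'}$. For each value of digits $i+1,\dots,D$, exactly one value of digit $i$ satisfies it. Revealing the digits in the order $D,\dots,1$ proves (3).

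**Part 3: counting.** Fix $e$ and $I=\{i_1<\dots<i_r\}$. We count the values of $e'$ that give the set $I$. Let $e'+1=j_1<\dots<j_r$ be the records, and put $j_{r+1}=e+1$.

The interval $[j_l,j_{l+1})$ contains no multiple of $A_{i_l+1}$, so its length is below $A_{i_l+1}$. Also, $j_l$ is a multiple of $A_{i_l}$. Given $j_{l+1}$, there are therefore at most $A_{i_l+1}/A_{i_l}=2^{i_l}$ choices of $j_l$. So at most $\prod_{i\in I}2^i$ values of $e'$ give $I$.

**Concluding.** If epoch $e$ is not missed, then either epoch 0 was not missed, or there is a last miss $e'<e$. The probability is thus at most
$$\frac1K+\sum_{\emptyset\ne I\subseteq[D]}\prod_{i\in I}2^{i-W_i}\le\frac1K+\exp\Big(2^{-W_0}\sum_{i\ge1}i^{-2}\Big)-1\le\frac1K+2^{2-W_0},$$
where we take $W_0\ge1$. ∎

### Proof of Theorem 5

**Part 1: size of the construction.** Our choice of $\Lambda$ meets the hypotheses of Lemmas 2–4 in every use. The largest Rewrite is the last one in step 1, for which $(S+S')U\le R+2^{W_D}H\le\Lambda$.

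We have $D=O(\sqrt{\log T})$ and $\sum_{i\le D}i=\log_2A_{D+1}=\log_2T+O(D)$. Hence
$$d=\log_2(k\Lambda)=\log_2R+O(D)=\log_2T+O(D\log D).$$

Call the first $B$ rounds and the selling periods *market rounds*, and let $T_0$ be the number of other rounds. An epoch of depth $i$ has at most $C_12^{W_i}$ non-market rounds, where $C_1$ depends only on $k$. There are $E\le T/(\ell N)$ epochs, and at most $E/A_i$ of them have depth $i$. The series $\sum_i2^{W_i}/A_i$ converges, and any single epoch has length $o(T)$. Therefore
$$T_0\le C_0T/\ell+o(T),\tag{4}$$
where $C_0$ depends only on $k$ and $W_0$.

The policy $\pi_{x^*}$ collects every reward. In expectation it earns $\mu B$ in the opening and $\zeta\ell a=\mu\ell N$ in each selling period. So $\mathbb E[\mathrm{OPT}^{\mathrm{rf}}]=\mu(T-T_0)$.

**Part 2: reward of the learner.** Let $X$ be the number of market rounds in which the learner pulls an arm. The constraint $B_{T+1}\ge0$ gives $X\le\rho T+(a/k)(T-X)+T_0$. Thus
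$$X\le\alpha'T+T_0,\qquad\text{where }\alpha'=\frac{\rho+a/k}{1+a/k}.$$

A pull in the opening earns $\mu$ in expectation. For a round $t$ of selling period $e$, let $\mathcal G_t$ be the event that epoch $e$ is missed and all earlier coins of this period are 0.

On $\mathcal G_t$, the learner's action at $t$ is a function of $V_e$. By (2), the phase is uniform given $V_e$ and $\mathcal G_t$. At most $a$ of the $N'$ phases make $\pi_{x^*}$ pull its arm at $t$. Hence
$$\mathbb E[f_t(x_t)\mathbf 1_{\mathcal G_t}]\le\frac{\zeta a}{N'}\Pr[x_t\ne\varnothing]=\mu\frac N{N'}\Pr[x_t\ne\varnothing].$$

The coin of round $t$ is independent of $\mathcal G_t$ and of the policy's action, and the policy makes $\ell a$ pulls in the period. Summing over the period and using Lemma 6,
$$\sum_t\mathbb E[f_t(x_t)\mathbf 1_{\mathcal G_t^c}]\le\zeta\ell a\,\Pr[\text{no miss at }e,\text{ or some coin of the period is }1]\le\mu\ell N\Big(\frac1K+2^{2-W_0}+\zeta\ell N\Big).$$

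**Concluding.** Adding these bounds gives
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}^{\mathrm{rf}}]}\le\frac N{N'}\cdot\frac{\alpha'T+T_0}{T-T_0}+\frac1K+2^{2-W_0}+\zeta\ell N.$$
As $k\to\infty$, we have $N/N'\to1$ and $\alpha'\to\alpha$. Choose $k$ large, then $W_0$ large, then $\ell$ large in view of (4), and finally $\zeta$ small. For all large $T$, the right-hand side is then at most $\alpha+1/K+\varepsilon/2$, and $T_0\le T/2$. It follows that
$$\mathbb E\big[\mathrm{ALG}-(\alpha+1/K+\varepsilon)\mathrm{OPT}^{\mathrm{rf}}\big]\le-\varepsilon\mu T/4.$$
By averaging, this also holds for randomized algorithms. So some instance in the support satisfies the theorem, with $c=\varepsilon\mu/4$. ∎

## C Proof omitted from Section 4.2

### Proof of Theorem 7

**Part 1: the instance.** Take $\Lambda=2^{21}$ and the least admissible $k$. Draw $x^*$ uniformly. The first three rounds have no rewards. They set the registers to 0 and load a separate uniform state in $\langle4\rangle$ for each arm, as in Section 4.1.

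Afterwards both arms have the same cost, and only $x^*$ has rewards. We reveal $x^*$ after the load, so we may assume the learner never pulls the other arm again.

A *query* acts on a register $z\in\langle S\rangle$. It is specified by a fixed function $\chi:\langle S\rangle\to\{0,1\}$ and two messages $m_0,m_1\in\langle Q\rangle$. It Rewrites $z$ to $\chi(z)SQ+zQ$, and then runs $\mathrm{Branch}(SQ;m_1-SQ,m_0)$. The result is $zQ+m_{\chi(z)}$. In the secret round, the arm's cost reveals $m_1$, and $b_t=b_t^\circ+m_0/n$ for a fixed number $b_t^\circ$.

Write $s'$ and $s''$ for the two bits of a state $s\in\langle4\rangle$. Epoch $e$ starts with register $s_e$. Draw a uniform permutation $\sigma_e$ of $\langle4\rangle$. For $l\in\{1,2\}$ and $b\in\{0,1\}$, draw a uniform table $\kappa_{l,b}:\langle4\rangle\to\langle4\rangle$, encoded as an integer in $\langle256\rangle$. Put
$$C(s)=\sigma_e(s)-\kappa_{1,s'}(s)-\kappa_{2,s''}(s)\bmod4.$$
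The epoch also uses two bits $Y_{e,0},Y_{e,1}$, defined below, and has three steps.

1. Query the bit $s_e'$ with $Q=256$ and $m_b=\kappa_{1,b}$.
2. Query the bit $s_e''$ with $Q=512$, $m_0=2\kappa_{2,0}+Y_{e,0}$ and $m_1=2\kappa_{2,1}$.
3. The register, now in $\langle2^{19}\rangle$, encodes $s_e$ and the two tables needed to unmask $C(s_e)$. Rewrite it to $s_{e+1}=\sigma_e(s_e)$, using a map that depends only on $C$.

Epochs have constant length, so there are $E=\Theta(T)$ of them. The $O(1)$ leftover rounds have no rewards.

In every round of an epoch, set $f_t(x^*)=(c_t(x^*)+\tilde b_t)/2\in[0,1]$, where
$$\tilde b_t=\begin{cases}b_t^\circ+127.5/n&\text{in the secret round of the first query,}\\ b_t^\circ+(255+Y_{e,1})/n&\text{in the secret round of the second query,}\\ b_t&\text{otherwise.}\end{cases}$$

To define the bits, let $L=1+\lceil\log_2E\rceil$. Give each dyadic interval of $[2^{L-1}]$ an independent variable with density proportional to $\exp(-|z|/L)$. Let $Z_e$ be the sum of the $L$ variables whose intervals contain $e$. Its variance is $2L^3$. So, with $\lambda=2L^{3/2}$, we have $\Pr[|Z_e|\le\lambda]\ge1/2$.

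Let $g$ rise linearly from $1/3$ to $2/3$ on $[-\lambda,\lambda+1]$ and be constant on either side. Put $\Delta_e=g(Z_e+1)-g(Z_e)$. Given $Z$ and the states, draw the bits independently with means
$$\mathbb E[Y_{e,b}]=g(Z_e+1)-\tfrac32\Delta_e\mathbf 1\{b\ne s_e''\}\in[1/6,2/3].$$

**Part 2: reduction to a guessing game.** Since $B_1=0$, every sequence of actions satisfies
$$\sum_tf_t(x_t)=\sum_t\big(f_t(x_t)-\tfrac12c_t(x_t)\big)-\tfrac12B_{T+1}.$$
The final budget is nonnegative for the learner and below 2 for $\pi_{x^*}$. Within an epoch, the summand equals $\tilde b_t/2$ for $x^*$ and $b_t/2$ for $\varnothing$. In the secret round of a query, the current table is independent of the action taken and has mean $127.5$.

Let $I_e\in\langle4\rangle$ be the state whose bits are the learner's actions in the secret rounds of the two queries. The facts above give
$$\mathbb E[\mathrm{OPT}^{\mathrm{rf}}-\mathrm{ALG}]\ge\frac1{2n}\sum_e\mathbb E[Y_{e,s_e''}-Y_{e,I_e''}]-O(1)=\frac3{4n}\sum_e\mathbb E\big[\Delta_e\mathbf 1\{I_e''\ne s_e''\}\big]-O(1).\tag{5}$$

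In epoch $e$ the learner sees two tables, the bit $Y_e:=Y_{e,I_e''}$, and at most the function $C$. For each $s\ne I_e$, the value $C(s)$ is masked by its own unseen uniform table entry. Its observations can therefore be simulated from private randomness, $Y_e$ and $J_{e+1}:=\sigma_e(I_e)$.

So it suffices to bound (5) for a deterministic player who chooses $I_e$ and then sees $(Y_e,J_{e+1})$. In this game:

- $J_{e+1}$ is uniform and independent of the past and of $Z$;
- if $s_e=I_e$, then $s_{e+1}=J_{e+1}$;
- otherwise, $s_{e+1}$ is a fresh uniform draw from the three states other than $J_{e+1}$.

The load is missed with probability at least $1/2$, and the terms of the last sum in (5) are nonnegative. At the cost of a factor 2, we may assume that $s_1$ is uniform and unknown.

**Part 3: the player is often wrong.** Fix $e<E$ and a view $V=(Y_1,J_2,\dots,Y_{e-1},J_e)$. It determines $I_1,\dots,I_e$. Let $\tau$ be the last index in $\{2,\dots,e\}$ with $I_\tau\ne J_\tau$, or $\tau=1$ if there is none. Then $s_e=I_e$ exactly when $s_\tau=I_\tau$.

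Choose a state $i$ different from $I_\tau$ and, if $\tau>1$, from $J_\tau$. Given $Z$ and the observations before epoch $\tau$, the events $s_\tau=I_\tau$ and $s_\tau=i$ are equally likely. Compare the later observations under these two events.

- The probability of the observed $Y_\tau$ differs by a factor of at most 5.
- If $s_\tau=I_\tau$, the bits $Y_j$ with $\tau<j<e$ are independent with means $g(Z_j+1)$.
- If $s_\tau=i$, each such $s_j$ is a fresh draw from the three states other than $I_j$. Two of these have second bit different from $I_j''$. So the bits are independent with means $g(Z_j+1)-\Delta_j=g(Z_j)$.

Consequently,
$$\Pr[V,\ s_e=I_e\mid Z=z]\le5\Pr[V,\ s_e\ne I_e\mid Z=z+\mathbf 1_{(\tau,e)}].$$
The interval $(\tau,e)$ is a disjoint union of at most $2L$ dyadic intervals. Adding 1 to their variables changes the joint density by a factor of at most $\exp(2)$, and leaves $Z_{e+1}$ unchanged. Integrating, and then summing over $V$, gives
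$$\Pr[s_e=I_e,\ |Z_{e+1}|\le\lambda]\le37\Pr[s_e\ne I_e,\ |Z_{e+1}|\le\lambda].$$
The probability on the right is therefore at least $1/76$.

**Concluding.** On that event, $\Delta_{e+1}=1/(6\lambda+3)$. Moreover, given $Z$ and the player's view, $s_{e+1}$ is uniform on three states. So $I_{e+1}''\ne s_{e+1}''$ with conditional probability at least $1/3$. Every epoch after the first thus contributes $\Omega(L^{-3/2})$ to (5). Averaging over instances proves the theorem. ∎

## D Proof omitted from Section 5

### Proof of Theorem 8

**Part 1: feasibility.** The initial void rounds give a budget of at least $\beta\delta T\ge2T/\ell_0$. There are at most $T/\ell_0$ guesses. The real budget minus the virtual budget decreases only at a new guess, and then by less than 2. So the real budget is always at least the virtual one, and every prescribed action is feasible.

In particular, the behaviour of Earn and Find on a block does not depend on earlier play. For a block $P$, define:

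- $r_P$, the average reward per round of the optimal refill policy on $P$;
- $w_P$, the expected average reward per round of Earn on $P$;
- $q_P$, the probability that Find ends $P$ with a correct guess.

We write $\operatorname{avg}$ for the average over the children $C$ of $P$. Then $r_P=\operatorname{avg}r_C$, and the guarantee of Exp3 gives
$$w_P\ge\operatorname{avg}w_C-\eta.\tag{6}$$

**Part 2: one level.** Call $P$ *lagging* if $r_P-w_P\ge3\delta$. For a lagging block of positive level, choose $\theta\in\Theta$ with $w_P+\delta\le\theta\le r_P-\delta$. Let $h_C$ be the probability that child $C$ is held when Scan$(\theta)$ runs on its group.

In a stretch of $j$ held children, the children's average rewards sum to at least $\theta(j-1)\ge\theta j-1$. The expected number of stretches is at most $\eta$ per child. Since Earn competes with Scan$(\theta)$,
$$w_P\ge\operatorname{avg}\big[(1-h_C)w_C+\theta h_C\big]-3\eta.$$
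Rearranging gives $\delta\operatorname{avg}h_C\le\operatorname{avg}|w_C-w_P|+3\eta$.

Call $C$ *safe* if every running average of $r$ over the children following $C$ in its group is at least $\theta$. An unsafe child is followed by an interval on which $|r-r_P|$ averages more than $\delta$. Select such intervals greedily from the left. They are disjoint, and their total length is at least the number of unsafe children. So the fraction of unsafe children is at most $\operatorname{avg}|r_C-r_P|/\delta$.

Call $C$ *good* if its parent is lagging, $C$ is safe, and $h_C\le1/2$. For lagging $P$, the fraction of children that are not good is at most
$$\frac{2\operatorname{avg}|w_C-w_P|+\operatorname{avg}|r_C-r_P|+6\eta}{\delta}.\tag{7}$$

For a good child $C$, Scan$(\theta)$ runs Find on $C$ and obtains a correct guess with probability at least $\eta q_C/2$. It then holds that guess until the group ends, so these events are disjoint within a group. Find selects a given group and this $\theta$ with probability at least $\eta/(4G)$. Including the other outcome of its coin, every block of positive level satisfies
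$$q_P\ge\frac12\operatorname{avg}q_C+\frac{\eta^2M}8\operatorname{avg}\big[q_C\mathbf 1\{C\text{ good}\}\big]\ge\frac{\eta^2}8\operatorname{avg}\big[q_CM^{\mathbf 1\{C\text{ good}\}}\big].\tag{8}$$

**Part 3: all levels.** Descend from the level-$L$ block, the *root*, by choosing uniformly random children. Suppose that $r-w\ge5\delta$ at the root.

By (6), each step decreases $r-w$ by at most $\eta$ in conditional expectation. Stop at the first block that is not lagging, or at level 0. Since $L\eta\le\delta$, the expected value of $r-w$ at the stopping block is at least $4\delta$. This value is at most 1, and it is below $3\delta$ unless every block on the path is lagging. So the whole path is lagging with probability at least $\delta$.

Along the full path, $r$ is a martingale in $[0,1]$. Its expected squared increments therefore sum to at most 1. By (6),
$$\operatorname{avg}(1-w_C)^2-(1-w_P)^2\ge\operatorname{avg}(w_C-w_P)^2-2\eta,$$
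so the expected squared increments of $w$ sum to at most $1+2L\eta\le4$.

By (7) and Cauchy–Schwarz, the expected number of steps from a lagging block to a child that is not good is at most
$$(4\sqrt L+\sqrt L+6L\eta)/\delta\le11\sqrt L/\delta.$$
By Markov's inequality, this number exceeds $22\sqrt L/\delta^2$ with probability at most $\delta/2$. Our choice of $L$ gives $22\sqrt L/\delta^2\le\varepsilon L/2$. Hence, with probability at least $\delta/2$, the path contains at least $(1-\varepsilon/2)L$ good blocks.

**Concluding.** At level 0 we have $q=1/(2nK)$. Iterating (8) gives
$$1\ge q_{\mathrm{root}}\ge\frac1{2nK}\Big(\frac{\eta^2}8\Big)^L\frac\delta2\,M^{(1-\varepsilon/2)L}.$$
Here $M^L=\Omega(T)$ and $nK\le T^{1-\varepsilon}$, so the right-hand side is $\Omega(T^{\varepsilon/2})$. This is a contradiction for large $T$.

Thus $r-w<5\delta$ at the root. Since $M\to\infty$, the root covers all but $\delta T+o(T)$ rounds. The regret is therefore at most $6\delta T+o(T)\le7\delta T$. ∎
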